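\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\up}{\overline{\gamma}}
\newcommand{\lo}{\underline{\gamma}}

\title{The number of linear inequalities needed\\ to constrain a Gaussian process model everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-dimensional Gaussian process models enforce boundedness, monotonicity or componentwise convexity on the whole input space through finitely many linear inequalities. With $d$ inputs and tensorized knots, accuracy $\e$ costs about $\e^{-d/2}$ inequalities. We ask how many are needed when the basis functions are arbitrary and auxiliary variables are allowed. For smooth targets, such as those of the squared exponential kernel, and for every $d\ge7$, the answer is $\e^{-(d-3)/2+o(1)}$. Here the error is measured uniformly, on the derivatives up to the order of the constraint. Thus exactly three dimensions can be saved. The upper bound comes from a recursive construction in which one block of inequalities serves many places at once, arranged along a six-dimensional paraboloid. The lower bound comes from an inequality for the Radon transform of non-negative functions. For $d\le6$ we also improve on tensorization, partly by means of number fields, but our bounds do not match. As a by-product, we find the exact exponent for polyhedral approximation of the $n\times n$ positive semidefinite cone for every $n\ge8$.
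\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is a standard way to emulate an expensive function. Often the function is known to be bounded, monotone, or convex in each input, and the emulator should have this property at every point. The finite-dimensional models of \cite{LBDR,MB} give such a guarantee. They expand the emulator on a tensor product basis of hat functions, which turns the constraint into a finite system $M\alpha\le v$ on the coefficients.

This system is large. Uniform accuracy $\e$ on a smooth function calls for about $\e^{-1/2}$ knots per input, hence about $\e^{-d/2}$ inequalities for $d$ inputs. Bachoc, L\'opez-Lopera and Roustant \cite{BLR} single out tensorization both as the source of the guarantee and as the obstacle to large $d$. Their MaxMod algorithm discards irrelevant inputs and places knots adaptively. Later work assumes an additive or block-additive structure \cite{Block,Additive}, or bounds the error of the posterior mode \cite{GBL}. These methods all keep a tensor grid on the inputs that interact.

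For the squared exponential kernel used in \cite{BLR}, approximation alone is cheap: a linear space of dimension $\e^{-o(1)}$ approximates the whole unit ball of the reproducing kernel Hilbert space (RKHS). The cost therefore comes from the guarantee. In particular, it is unrelated to the difficulty of learning non-smooth monotone or convex functions \cite{HNW}. This raises a question that does not seem to have been considered. \emph{Among all models whose constraints are guaranteed everywhere by a system $M\alpha\le v$, what is the least number of rows of $M$ compatible with accuracy $\e$?}

We show that for $d\ge7$ this number is
\[
\e^{-(d-3)/2+o(1)}.
\]
The error is measured in the uniform norm for boundedness, in the $C^1$ norm for monotonicity, and in the $C^2$ norm for componentwise convexity. So tensor grids are not optimal, and the best possible model costs as much as a tensor grid with three fewer inputs. Table~\ref{tab} gives our bounds in all dimensions. They do not match for $d\le6$. If monotone or convex targets are only to be approximated in the uniform norm, we locate the exponent between $(d-4)/2$ and $(d-3)/2$ for $d\ge7$.

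\begin{table}[h]
\centering
\caption{Exponent of $1/\e$ in the number of inequalities.}\label{tab}
\medskip
\begin{tabular}{l|ccccccc}
\hline
Dimension $d$&1&2&3&4&5&6&$\ge7$\\ \hline
Tensorized hat functions (uniform norm)&$1/2$&$1$&$3/2$&$2$&$5/2$&$3$&$d/2$\\
Upper bound $\up_d$ (Theorem \ref{thm:up})&$1/4$&$1/2$&$3/4$&$9/8$&$3/2$&$7/4$&$(d-3)/2$\\
Lower bound $\lo_d$ (Theorem \ref{thm:low})&$0$&$1/4$&$1/2$&$3/4$&$1$&$3/2$&$(d-3)/2$\\ \hline
\end{tabular}
\end{table}

The main contribution is the construction behind the upper bound. The hardest non-negative functions vanish on a hypersurface. We cover the hypersurface by thin plates. On each plate, after rescaling, the problem is the original one with a larger $\e$. We then let many plates share the same inequalities. Whatever is placed on one of them is also placed on all the others, and the unwanted copies must land where the function is large enough to absorb them. For plates arranged along a paraboloid of dimension $l$, about $T^{l/2-1}$ copies meet at distance $T$ from the hypersurface, where the function has size $T^2$. This allows $l=6$, which accounts for the three saved dimensions.

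The closest earlier results concern extended formulations of convex sets \cite{Yan}. Ben-Tal and Nemirovski \cite{BTN} approximate the $2\times2$ positive semidefinite cone with $O(\log(1/\e))$ inequalities. Applying their construction along the meridians of a sphere handles $n\times n$ matrices, that is, quadratic targets with $d=n-1$, with $\e^{-(d-1)/2-o(1)}$ inequalities. We know of no better upper bound in the literature. The lower bounds of \cite{BFPS,Faw} concern growing $n$, and give no growth as $\e\to0$ for fixed $n$. Corollary~\ref{cor:psd} improves the upper bound for every $n\ge3$ and is sharp for $n\ge8$.

Several ideas come from elsewhere. Sharing inequalities among well-separated patches, at a single scale, is due to Shitov \cite{Shi} and to Kwan, Sauermann and Zhao \cite{KSZ}. The local reduction of a non-negative function to a square is that of Fefferman and Phong \cite{FP}. In small dimension we use algebraic integers of trace zero. This device comes from Pohoata's work on the minimal distance problem for points and lines \cite{Poh}, which follows \cite{HPVZ}. Our lower bound follows the corruption method of communication complexity \cite{Raz}, in which the Radon transform was used in \cite{KR}. It separates high and low frequencies as in \cite{CPZ,GSW}. We prove all the versions that we need.

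Section~\ref{sec:models} defines the models and their size. Section~\ref{sec:rep} presents the construction, and Section~\ref{sec:opt} states the upper and lower bounds. Section~\ref{sec:conc} lists what remains open. The proofs are gathered in the appendix.

\section{Models with linear inequality constraints}\label{sec:models}

The dimension $d$ is fixed and $\e\to0$. The letters $c$ and $C$ denote positive constants. They may change from line to line and never depend on $\e$. A box is a product of compact intervals.

\subsection{Constraint sets and target functions}

As in \cite{BLR}, the constraint set $\cC$ consists of the continuous functions on $[0,1]^d$ that take values in a given interval $[a,b]$ with $a<b$ finite, or are non-decreasing in each variable, or are convex in each variable. We say that the constraint has order $\nu=0$, $1$ or $2$ respectively, and we put $a=0$ when $\nu\ge1$. A smooth $f$ lies in $\cC$ if and only if $L_if\ge0$ for all $i$, where
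\[
L_1f=f-a,\quad L_2f=b-f\quad(\nu=0),\qquad\qquad L_if=\partial_i^\nu f,\quad 1\le i\le d\quad(\nu=1,2).
\]
We shall need to push a function into the interior of $\cC$. If $\nu=0$, let $f^\e=\frac{a+b}2+\lambda(f-\frac{a+b}2)$ with $\lambda=\frac{b-a}{b-a+2\e}$. Otherwise let $f^\e=f+\e\sum_ix_i^\nu/\nu!$ and $\lambda=1$. In all cases
\begin{equation}\label{eq:margin}
L_if^\e=\lambda\,(L_if+\e).
\end{equation}

A \emph{smooth family} is a set of $C^\infty$ functions, on a box or on $\R^d$, whose derivatives of each order are uniformly bounded. We fix a set $\cF\subseteq\cC$ of targets. The upper bound uses the first condition below, and the lower bound uses the second.

\begin{condition}[smoothness]\label{c:smooth}
The set $\cF$ is a smooth family.
\end{condition}

\begin{condition}[richness]\label{c:rich}
There are numbers $\lambda_\e\in(0,1]$ with $\lambda_\e=\e^{o(1)}$ such that the following holds for small $\e$. If $P$ is a polynomial of degree at most $4$ with coefficients in $[-1,1]$, and $a+P\in\cC$, then $\cF$ contains a function $a+\lambda_\e\widetilde P$ with $\|\widetilde P-P\|_{C^2}\le\e$.
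\end{condition}

Both conditions hold for the polynomials in $\cC$ of degree at most $s$ with coefficients bounded by $|a|+1$, for any fixed $s\ge4$. They also hold for the targets attached to the kernel of \cite{BLR}.

\begin{lemma}\label{lem:SE}
Suppose $a=0$, and let $\cF$ be the intersection of $\cC$ with the unit ball of the RKHS of a squared exponential kernel. Then Conditions \ref{c:smooth} and \ref{c:rich} hold.
\end{lemma}

\subsection{The size of a model}

\begin{definition}[model]
A model of size $B$ is a set of functions
\[
\cM=\Big\{\phi_0+\sum_{i=1}^m\alpha_i\phi_i\ ;\ \alpha\in\R^m,\ M\alpha\le v\Big\},\qquad M\in\R^{B\times m},\ v\in\R^B,
\]
such that $\cM\subseteq\cC$. For $s\in\{0,1,2\}$, let $B_s(\e)$ be the least size of a model, with $\phi_i$ of class $C^s$, that contains for each $f\in\cF$ a function $Y$ with $\|Y-f\|_{C^s}\le\e$.
\end{definition}

The number $m$ is unrestricted. Some $\phi_i$ may be zero, so auxiliary variables are allowed. Linear equalities are free, since they can be eliminated. Under a Gaussian prior on the coefficients, the constrained posterior mode, mean and realizations all lie in $\cM$. A lower bound on $B_s(\e)$ therefore applies to all of them, whatever the number of observations.

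The models of \cite[Section 2]{BLR} have this form. Multilinear interpolation on an equispaced grid of mesh $h$ preserves $\cC$ and has error $O(h^2)$ under Condition~\ref{c:smooth}. This gives $B_0(\e)\le C\e^{-d/2}$.

\subsection{Cones of non-negative functions}

A \emph{cone of size $B$} on a set $X$ is the set of non-negative combinations of $B$ bounded non-negative functions on $X$, called generators. Generators need not be continuous. Sizes add when cones are summed or glued along a partition of $X$, and they multiply when products are taken. Distances to a cone are measured in the uniform norm. The next lemma is a form of Yannakakis' factorization theorem \cite{Yan}.

\begin{lemma}\label{lem:yan}
Let $\alpha\mapsto g_\alpha$ be an affine map from $\R^m$ to the bounded functions on $X$.
\begin{enumerate}
\item If $g_\alpha\ge0$ for all $\alpha$ in a non-empty polyhedron defined by $B$ inequalities, then these $g_\alpha$ lie in a cone of size $B+1$.
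\item Let $\cK$ be a cone of size $B$, let $\tau>0$ and put $n=B+m+2$. There is a system of at most $3n$ linear inequalities, in $\alpha$ and auxiliary variables, which implies $g_\alpha\ge0$ on $X$, and which is feasible for every $\alpha$ with $\operatorname{dist}(g_\alpha-\tau,\cK)<\tau/(2n)$.
\end{enumerate}
\end{lemma}

The second item requires an error much smaller than the margin $\tau$. The next definition keeps these two quantities apart.

\begin{definition}[exponent of a family]
A family of non-negative functions has exponent $\gamma$ on $X$ if, for every $A>0$, there is $C$ with the following property. For each $\e\in(0,1]$, some cone of size at most $C\e^{-\gamma}$ on $X$ is within $C\e^A$ of $f+\e$ for all $f$ in the family.
\end{definition}

Functions that stay away from zero are cheap.

\begin{lemma}\label{lem:pos}
\begin{enumerate}
\item Let $X\subset\R^d$ be bounded and let $s,C_0$ be given. The polynomials of degree at most $s$, with coefficients bounded by $C_0$, that are at least $1/C_0$ on $X$ lie in a single cone of finite size on $X$.
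\item Let a smooth family on a box have a positive lower bound. For all $\eta,A>0$, its members are within $C\e^A$ of a single cone of size $C\e^{-\eta}$.
\item Every smooth family of non-negative functions on a box of $\R^d$ has exponent $d$.
\end{enumerate}
\end{lemma}

\section{The replication construction}\label{sec:rep}

From now on $j=d-1$, and points of $\R^d$ are written $(x,y)\in\R^j\times\R$. We first treat the squares $(y-h(x))^2$, and then reduce the general case to them.

\subsection{Plates and patterns}

Identify $g=(p,q,k)\in\Z^j\times\Z^j\times\Z$ with the shear
\[
g(x,y)=(x+p,\ y+q\cdot x+k).
\]
These maps form the discrete Heisenberg group $\Hs$, in which
\begin{equation}\label{eq:law}
(p,q,k)^{-1}(p',q',k')=\big(p'-p,\ q'-q,\ k'-k-q\cdot(p'-p)\big).
\end{equation}
Let $\Hs_N$ be the set of elements with $|p|_\infty,|q|_\infty\le N$ and $|k|\le N^2$. Its cardinality is of order $N^{2d}$. Put $H=d+2$ and $\Omega=[0,1)^j\times[-H,H]$. The sets $g\Omega$ are called \emph{plates}.

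A pattern specifies which plates share their generators.

\begin{definition}[admissible pattern]
A finite set $\Gamma\subset\Hs$ is admissible if, for all $z,\zeta\in[-1,1]^j$ and $T\in\R$,
\begin{equation}\label{eq:adm}
\#\big\{(p,q,k)\in\Gamma^{-1}\Gamma\setminus\{\mathrm{id}\}\ ;\ |k+q\cdot z+p\cdot\zeta-T|\le2H\big\}\le\frac{T^2}{10H^2}.
\end{equation}
\end{definition}

The left side bounds the number of unwanted copies that reach a point at height $T$ above the zero set. The right side is what a square can absorb there.

\subsection{The recursion}

Dilate $x$ by $N$ and $y$ by $N^2$. This multiplies a square, and its margin $\e$, by $N^4$. One step of the construction then has three parts.
\begin{enumerate}
\item Cover the graph of $h$ by plates, and represent the square on each plate in the cone built at the previous step.
\item Copy each representation to all plates of a translate of $\Gamma$. About $N^{2d}/|\Gamma|$ translates serve all functions $h$.
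\item Subtract the result from the square, and represent the remainder by Lemma~\ref{lem:pos}.
\end{enumerate}
Although a copy involves many generators, their weighted sum is a polynomial of fixed degree on its plate. The third part therefore has a cost that does not grow with the depth of the recursion.

\begin{proposition}\label{prop:rec}
Suppose that, for arbitrarily large $N$, there is an admissible $\Gamma\subseteq\Hs_N$ with $|\Gamma|\ge N^\beta$. Let $h$ range over a smooth family on a box $Q\subset\R^j$, and let $I$ be a compact interval. Then the functions $(y-h(x))^2$ have every exponent $\gamma>(2d-\beta)/4$ on $Q\times I$.
\end{proposition}

\subsection{Two admissible patterns}

The first pattern consists of plates tangent to a paraboloid of dimension at most six. The second uses many parallel paraboloids, with heights and contact points chosen in a number field so that the copies miss the zero set.

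\begin{proposition}\label{prop:pat}
The hypothesis of Proposition \ref{prop:rec} holds for every $\beta<\min(j,6)$. If $j\le4$, it holds for every $\beta<j/2+2$.
\end{proposition}

Hence the squares have every exponent larger than
\[
\gamma^\circ_d=\begin{cases}3(d-1)/8&\text{if }d\le5,\\ 7/4&\text{if }d=6,\\ (d-3)/2&\text{if }d\ge7.\end{cases}
\]

\subsection{General non-negative functions}

Put $\up_d=\max(\gamma_d^\circ,d/4)$, so that $\up_d=\gamma^\circ_d$ for $d\ge3$. The next result makes no assumption on the zero sets.

\begin{proposition}\label{prop:all}
Every smooth family of non-negative functions on a box of $\R^d$ has every exponent $\gamma>\up_d$.
\end{proposition}

\section{Optimality results}\label{sec:opt}

\subsection{Upper bound}

We apply Proposition~\ref{prop:all} to the functions $L_if$.

\begin{theorem}\label{thm:up}
Under Condition \ref{c:smooth}, for each of the three constraints and every $d\ge1$,
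\[
B_0(\e)\le B_1(\e)\le B_2(\e)\le\e^{-\up_d-o(1)}.
\]
\end{theorem}

The functions of the resulting model are polynomials. The discontinuous generators appear only in the matrix $M$.

\subsection{Lower bound}

Let $d\ge2$ and $\Theta=[0,1]^j\times\R$. For a bounded, measurable, compactly supported $u\ge0$ on $\R^d$ and $(\xi,t)\in\Theta$, put
\[
Ru(\xi,t)=\int u(x,t+\xi\cdot x)\,dx,\qquad Su(\xi,t)=\int e^{-|s|}\,Ru(\xi,t+s)\,ds.
\]
Thus $Ru$ is the Radon transform, the mass of $u$ on a hyperplane, and $Su$ is the mass near that hyperplane. A generator that helps to represent a square close to its zero hyperplane must have $Su$ much larger than $Ru$ there. The next inequality says that this happens for few hyperplanes.

\begin{proposition}\label{prop:radon}
For every $\eta>0$ there is $C$ such that, for all $L\ge1$ and all $u$ as above supported in $[0,L]^j\times\R$,
\[
\|(Su-C\,Ru)_+\|_{L^2(\Theta)}\le CL^\eta\|u\|_{L^2}.
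\]
\end{proposition}

Put $\lo_d=\max\{(d-1)/4,\ (d-3)/2\}$.

\begin{proposition}\label{prop:low}
Suppose that a cone of size $B$ on $[0,1]^d$ is within $\e$ of $\ell^2$ for every
\begin{equation}\label{eq:ell}
\ell(x,y)=y-\xi\cdot x-t,\qquad \xi\in[0,1]^j,\quad|t|\le d+1.
\end{equation}
Then $B\ge\e^{-\lo_d+o(1)}$.
\end{proposition}

\begin{theorem}\label{thm:low}
Assume Condition \ref{c:rich}, and let $\nu$ be the order of the constraint. For $d\ge2$ we have $B_\nu(\e)\ge\e^{-\lo_d+o(1)}$. If $\nu\ge1$ and $d\ge3$, we also have $B_0(\e)\ge\e^{-\lo_{d-1}+o(1)}$.
\end{theorem}

Theorems \ref{thm:up} and \ref{thm:low} together answer the question of the introduction.

\begin{corollary}
Under Conditions \ref{c:smooth} and \ref{c:rich}, for each of the three constraints and every $d\ge7$,
\[
\lim_{\e\to0}\frac{\log B_\nu(\e)}{\log(1/\e)}=\frac{d-3}2.
\]
\end{corollary}

\subsection{Polyhedral approximation of the semidefinite cone}

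Let $\mathcal D_n$ be the set of real positive semidefinite $n\times n$ matrices of trace one. Consider the polyhedra having an affine image that is contained in $\mathcal D_n$ and is within Hausdorff distance $\e$ of it. Let $\operatorname{xc}_n(\e)$ be the least number of inequalities defining such a polyhedron.

\begin{corollary}\label{cor:psd}
For fixed $n\ge3$,
\[
\e^{-\lo_{n-1}+o(1)}\le\operatorname{xc}_n(\e)\le\e^{-\gamma^\circ_{n-1}-o(1)}.
\]
In particular, $\operatorname{xc}_n(\e)=\e^{-(n-4)/2+o(1)}$ for $n\ge8$, and $\operatorname{xc}_3(\e)\le\e^{-3/8-o(1)}$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

For smooth targets, guaranteeing a constraint everywhere by linear inequalities is much more expensive than approximation. For $d\ge7$ the cost is that of a tensor grid in dimension $d-3$. Tensorization can therefore be improved, but no choice of basis removes the growth of the exponent with $d$. Within this class of models, a further assumption is needed in large dimension, such as the small number of active variables exploited by MaxMod.

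The exponent remains undetermined for $d\le6$, and for monotone or convex targets in the uniform norm. Our construction is asymptotic and has large constants, and we make no claim that it is competitive at usual accuracies. The bounds are also worst-case over the targets, for a model chosen in advance. They do not limit what adaptation to a single dataset can achieve.

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:SE}]
Condition~\ref{c:smooth} follows from the reproducing property, since the kernel is smooth.

For the kernel $\exp(-(x-x')^2/2\theta^2)$, the functions $e_n(x)=e^{-x^2/2\theta^2}x^n/(\theta^n\sqrt{n!})$ form an orthonormal basis of the RKHS \cite{SHS}. Expanding $e^{x^2/2\theta^2}$ gives
\[
x^m=\sum_{i\ge0}\frac{\theta^m\sqrt{(m+2i)!}}{2^i\,i!}\,e_{m+2i}(x).
\]
The squared coefficients are at most $\theta^{2m}(m+2i)^m$. Truncation at $i\le C\log(1/\e)$ leaves an error $O(\e^2)$ in $C^2([0,1])$. Taking tensor products, every polynomial of degree at most $4$ with bounded coefficients is within $O(\e^2)$, in $C^2$, of a function of RKHS norm at most $\Lambda=C\log^C(1/\e)$.

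Apply this to $P^{c\e}$, with $c$ small, to obtain $\widetilde P$. For small $\e$ we have $\|\widetilde P-P\|_{C^2}\le\e$, and $\widetilde P\in\cC$ by \eqref{eq:margin}. As $\cC$ is convex and contains $0$, we get $\widetilde P/\Lambda\in\cF$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:yan}]
1. Let the polyhedron be $\{M\alpha\le v\}$. For each $x$, the affine Farkas lemma gives $g_\alpha(x)=u_0(x)+\sum_{r=1}^Bu_r(x)(v-M\alpha)_r$ with $u_r(x)\ge0$. Drop the terms whose slack vanishes on the whole polyhedron. Each remaining $u_r$ is dominated by a multiple of some $g_\alpha$, so it is bounded.

2. Let $W$ be spanned by the generators $u_r$, the functions $g_\alpha$ and the constants. Its dimension $n'$ is at most $n$. Take a basis $(w_i)$, and points $x_1,\dots,x_{n'}$ at which $|\det(w_i(x_k))|$ is at least half its supremum. Cramer's rule gives $\|w\|_\infty\le2n\max_k|w(x_k)|$ on $W$. Consider the system
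\[
c_r\ge0\quad(r\le B),\qquad\Big|g_\alpha(x_k)-\tau-\sum_rc_ru_r(x_k)\Big|\le\frac\tau{2n}\quad(k\le n').
\]
It implies $g_\alpha\ge\sum_rc_ru_r\ge0$ on $X$, and it is feasible for the stated $\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pos}]
1. Cut $X$ into finitely many pieces of diameter at most $\delta$. On a piece containing $x_0$, write $P=P(x_0)+\sum_{\iota\ne0}a_\iota z^\iota$ with $z=(x-x_0)/\delta$. For $\delta$ small enough, $\sum|a_\iota|\le C\delta\le P(x_0)$. Then $P$ is a non-negative combination of the functions $1$ and $1\pm z^\iota$, which are non-negative on the piece.

2. Cut the box into boxes with sides of order $\e^{\eta/d}$. On each, a Taylor polynomial of fixed large degree has error $O(\e^A)$. Apply item 1 in rescaled coordinates.

3. Use boxes with sides of order $c\e$. On a box containing $x_0$, the function $(f+\e)/(f(x_0)+\e)$ is at least $1/2$, and its rescaled derivatives of order $s\ge1$ are $O(\e^{s-1})$. Conclude as in item 2.
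\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:rec}]
Fix $\gamma'$ with $(2d-\beta)/4<\gamma'<\gamma$.

\emph{Step 1: covering by translates.} We have $\Hs_{HN}\Gamma^{-1}\subseteq\Hs_{CN}$, with $C$ depending only on $d$. For $g$ uniform in $\Hs_{CN}$, a given element of $\Hs_{HN}$ therefore lies in $g\Gamma$ with probability at least $cN^{\beta-2d}$. By a union bound, there is $G\subset\Hs$ with $\Hs_{HN}\subseteq G\Gamma$ and $|G|\le CN^{2d-\beta}\log N$. Fix $N\ge2$, $\Gamma$ and $G$ such that $|G|+1\le N^{4\gamma'}$.

Fix a degree $s\ge1$. Let $\cG$ be the set of polynomials $h$ on $\R^j$ of degree at most $s$ such that $|h(0)|\le1$, $|\nabla h(0)|_\infty\le1$, and all second partial derivatives are bounded by $(dN)^{-2}$ on $[0,1]^j$. These polynomials have bounded coefficients, and $|h|\le H-1$ on $[0,1]^j$. Write $F_{h,\mu}=(y-h(x))^2+\mu$.

We construct cones $\cK_m$ on $\Omega$, of size at most $C(|G|+1)^m$, that contain $F_{h,N^{-4m}}$ for all $h\in\cG$. Lemma~\ref{lem:pos} provides $\cK_0$. Suppose that $\cK_m$ is given, and let $\mu=N^{-4m}$.

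\emph{Step 2: local problems.} For $h\in\cG$, put $\tilde h(x)=N^2h(x/N)$. Dilating $F_{h,\mu/N^4}$ and multiplying it by $N^4$, we see that it suffices to represent
\[
F=(y-\tilde h(x))^2+\mu\quad\text{on}\quad\Omega_N=[0,N)^j\times[-HN^2,HN^2].
\]
On $[0,N]^j$, the bound on second derivatives gives
\begin{equation}\label{eq:flat}
|\nabla\tilde h(x)-\nabla\tilde h(0)|_\infty\le\tfrac12,\qquad|\tilde h(x)-\tilde h(0)-\nabla\tilde h(0)\cdot x|\le\tfrac12.
\end{equation}
Let $q_0\in\Z^j$ be nearest to $\nabla\tilde h(0)$, and put $\zeta=q_0-\nabla\tilde h(0)$. For $n\in\{0,\dots,N-1\}^j$, let $k_n$ be an integer nearest to $\tilde h(n)$, and put $\pi_n=(n,q_0,k_n)\in\Hs_{HN}$. The plates $\pi_n\Omega$ are disjoint, and
\[
F\circ\pi_n=F_{h_n,\mu},\qquad h_n(z)=\tilde h(n+z)-k_n-q_0\cdot z.
\]
By \eqref{eq:flat}, $h_n\in\cG$, so $F_{h_n,\mu}\in\cK_m$. Call $T=y-\tilde h(x)$ the height of a point of $\Omega_N$. Since $|h_n|\le H-1$, we have $|T|\le2H$ on the plates $\pi_n\Omega$, and $|T|\ge1$ outside them.

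\emph{Step 3: replication.} Extend functions on $\Omega$ by zero. For $g\in G$, define on $\Omega_N$
\[
U_g\varphi=\sum_{\chi\in\Gamma}\varphi\circ(g\chi)^{-1}.
\]
This map is linear and preserves non-negativity. Write $\pi_n=g_n\chi_n$ with $g_n\in G$ and $\chi_n\in\Gamma$. The function
\[
F'=\sum_nU_{g_n}F_{h_n,\mu}
\]
lies in $\sum_{g\in G}U_g\cK_m$. This cone does not depend on $h$, and its size is $|G|$ times that of $\cK_m$. The terms of $F'$ with $\chi=\chi_n$ reproduce $F$ on the plates $\pi_n\Omega$. We call the other terms copies. Each copy is bounded by $4H^2+1\le5H^2$. It is supported on $\pi_n\sigma\Omega$, where $\sigma=\chi_n^{-1}\chi\in\Gamma^{-1}\Gamma\setminus\{\mathrm{id}\}$.

Suppose that a copy with $\sigma=(p,q,k)$ covers $(x,y)\in\Omega_N$. Then, for some $(z,w)\in\Omega$,
\[
x=n+p+z,\qquad y=w+k+q\cdot z+k_n+q_0\cdot(p+z).
\]
Thus $z$ is the fractional part of $x$. Moreover $\sigma$ determines $n$, and hence determines the copy. By \eqref{eq:flat}, the difference $\tilde h(x)-\tilde h(n)$ is within $1$ of $(q_0-\zeta)\cdot(p+z)$. Therefore
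\[
|k+q\cdot z+p\cdot\zeta-T|\le H+\tfrac12+\tfrac j2+1\le2H.
\]
By \eqref{eq:adm}, at most $T^2/(10H^2)$ copies cover the point. There are thus none on the plates $\pi_n\Omega$, and elsewhere they sum to at most $T^2/2$.

\emph{Step 4: the remainder.} Consider the finite partition of $\Omega_N$ generated by the plates $g\chi\Omega$, for $g\in G$ and $\chi\in\Gamma$. It depends on neither $h$ nor $m$. On each atom, $F-F'$ is either zero, or a polynomial of degree at most $2s$ with bounded coefficients that is at least $T^2/2\ge1/2$. By Lemma~\ref{lem:pos}, $F-F'$ lies in a fixed cone of finite size. This defines $\cK_{m+1}$, with
\[
\operatorname{size}\cK_{m+1}\le|G|\operatorname{size}\cK_m+C,
\]
and completes the induction.

Take the least $m$ with $N^{-4m}\le\e$, and add the generator $1$. We obtain a cone of size $C\e^{-\gamma'}$ that contains $F_{h,\e}$ for all $h\in\cG$.

\emph{Step 5: general $h$.} Cut $Q$ into boxes with sides of order $\e^\eta$, where $\gamma'+j\eta\le\gamma$. On each box, replace $h$ by its Taylor polynomial of degree $s\ge A/\eta$. This changes the square by $O(\e^A)$. Rescale the box to $[0,1/2]^j$, and divide $y$ and $h$ by a large constant. For small $\e$, the rescaled polynomial lies in $\cG$, since its second derivatives are $O(\e^{2\eta})$, and the rescaled domain lies in $\Omega$. Gluing the cones of Step 4 gives size $C\e^{-\gamma'-j\eta}$.
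\end{proof}

The paraboloid pattern requires a lattice point count that is uniform in the centre of the sphere.

\begin{lemma}\label{lem:count}
For $l\le6$, $\omega\in\R^l$, $T\in\R$ and $R\ge1$, at most $CR^4\log(2R)$ points $n\in\Z^l$ satisfy $|n|_\infty\le R$ and $\big||n|^2+\omega\cdot n-T\big|\le1$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:count}]
The case $l\le4$ is trivial. Otherwise fix the last $l-4$ coordinates. It then suffices to prove the bound $CR^2\log(2R)$ in four variables.

Split these into two pairs, and sort the values contributed by each pair into unit intervals. By the Cauchy--Schwarz inequality, it is enough to prove the same bound for the number of pairs $n,n+e\in\Z^2\cap[-R,R]^2$ with $|\psi(n+e)-\psi(n)|<1$, where $\psi(n)=|n|^2+\omega\cdot n$ and $\omega\in\R^2$ is arbitrary.

The vector $e=0$ contributes $O(R^2)$. For $e\ne0$, we have $\psi(n+e)-\psi(n)=2e\cdot n+\psi(e)$, so the integer $e\cdot n$ is determined. If $e$ is a positive multiple of the primitive vector $e'$, this leaves at most $4R/|e'|_\infty$ choices of $n$. Each $e'$ has at most $2R/|e'|_\infty$ relevant multiples. The total is at most $8R^2\sum_{0<|e'|_\infty\le2R}|e'|_\infty^{-2}\le CR^2\log(2R)$.
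\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:pat}]
\emph{The paraboloid.} Let $l=\min(j,6)$ and $\Lambda=\lceil\log N\rceil$. Put
\[
\Gamma=\big\{(\Lambda n,\,2\Lambda n,\,\Lambda^2|n|^2)\ ;\ n\in\Z^l\times\{0\}^{j-l},\ |n|\le N/(2\Lambda)\big\}\subseteq\Hs_N.
\]
Then $|\Gamma|=N^{l-o(1)}$. By \eqref{eq:law}, the elements of $\Gamma^{-1}\Gamma$ have the same form, with $|n|\le N$. For such an element,
\[
k+q\cdot z+p\cdot\zeta=\Lambda^2(|n|^2+\omega\cdot n),\qquad\omega=(2z+\zeta)/\Lambda.
\]
Let $N$ be large. If $n\ne0$ is counted in \eqref{eq:adm}, then $T\ge\Lambda^2|n|^2/2$. Apply Lemma~\ref{lem:count} with $R=\min(\sqrt{2T}/\Lambda,N)\ge1$. The count is at most $CT^2\Lambda^{-4}\log N$, so $\Gamma$ is admissible.

\emph{The arithmetic pattern.} Let $j\le4$. Fix a totally real number field of degree $D\ge2$, viewed as a subfield of $\R$. The fields $\mathbb Q(\cos(2\pi/r))$ give arbitrarily large $D$. Let $\mathcal O(M)$ be the set of its algebraic integers whose conjugates all lie in $[-M,M]$, and let $\mathcal O^0(M)$ be the subset of trace zero. Under the Minkowski embedding, the integers form a lattice of rank $D$, and those of trace zero form a lattice of rank $D-1$. Hence $|\mathcal O(M)|\asymp M^D$ and $|\mathcal O^0(M)|\asymp M^{D-1}$.

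For a large integer $M$, put $\lambda=M^{2D+1}$ and $K=\lambda M$. Let $\Gamma$ consist of the elements
\[
\big(\lfloor\lambda n\rfloor,\ \lfloor2\lambda n\rfloor,\ \lfloor\lambda^2(n\cdot n+m)\rfloor+Mi\big),\qquad n\in\mathcal O(M)^j,\quad m\in\mathcal O^0(M^2),\quad i\in\{1,\dots,K\}.
\]
Then $\Gamma\subseteq\Hs_N$ for $N=HK$. Let $(p,q,k)$ be the quotient \eqref{eq:law} of the elements indexed by two distinct triples $(n,m,i)$ and $(n',m',i')$.

If $(n,m)=(n',m')$, the quotient is $(0,0,M(i'-i))$. At most one such element is counted in \eqref{eq:adm}, and only if $|T|\ge M-2H$.

Otherwise, consider the algebraic integer $\vartheta=(n'-n)\cdot(n'-n)+m'-m$. It is non-zero. This is clear if $n=n'$, and if $n\ne n'$ its trace is positive. Its conjugates are $O(M^2)$ and its norm is a non-zero integer, so $|\vartheta|\ge cM^{2-2D}$. By \eqref{eq:law},
\[
p=\lambda(n'-n)+O(1),\qquad q=2\lambda(n'-n)+O(1),\qquad k=\lambda^2\vartheta+O(MK).
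\]
Since $\lambda^2M^{2-2D}=M^2K$, we have $|k|\ge cM^2K$, while $|p|+|q|\le CK$. Such an element is therefore counted in \eqref{eq:adm} only if $|T|\ge cM^2K$. There are $O(M^{jD})$ possible pairs $(p,q)$, and for each of them $O(1)$ integers $k$ are counted. As $j\le4$, the count is $O(K^2)$.

Thus $\Gamma$ is admissible for large $M$. In both cases $k\ne0$, so distinct triples give distinct elements, and $|\Gamma|\asymp M^{jD+2D-2}K$. Consequently
\[
\frac{\log|\Gamma|}{\log N}\longrightarrow1+\frac{jD+2D-2}{2D+2}\qquad(M\to\infty).
\]
The right side tends to $j/2+2$ as $D\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:all}]
We use induction on $d$. Dimension zero is trivial, with exponent $0$, and $\up_d$ increases with $d$. Let $\gamma_*$ be the infimum of the exponents valid for all smooth non-negative families on boxes of $\R^d$. It is finite by Lemma~\ref{lem:pos}. Suppose that $\gamma_*>\up_d$.

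Take such a family, on $[-1,1]^d$ without loss of generality. After substituting $x_i=\cos z_i$, we may assume that it is a smooth family of non-negative functions on all of $\R^d$, to be represented on a fixed box.

\emph{Local normal form.} For a member $f$, a point $x_0\in\R^d$ and $r\in(0,1]$, put
\[
\lambda=\max\{r^4,\ f(x_0),\ r^2\partial_1^2f(x_0),\dots,r^2\partial_d^2f(x_0)\}\le C,\qquad g(z)=f(x_0+rz)/\lambda.
\]
All these functions $g$ form one smooth family on $[-1,1]^d$. Indeed, their derivatives of each order at least $4$ are uniformly bounded, and $g(0)\le1$. The inequality $g(z)+g(-z)\ge0$ then bounds the Hessian at $0$ from below. Its trace is at most $d$, so the Hessian is bounded. Finally, $g(\pm z)\ge0$ bounds the odd part of the cubic Taylor polynomial on the unit ball, and hence bounds its coefficients.

We claim that, for a constant $c>0$ independent of $f,x_0,r$, one of the following holds on $[-c,c]^d$:
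\begin{enumerate}
\item[(a)] $\lambda=r^4$;
\item[(b)] $g\ge c$;
\item[(c)] after a permutation of coordinates, $g(x,y)=g_1(x)+g_2(x,y)(y-h(x))^2$, where $g_1\ge0$, $g_2\ge1/4$, and $g_1,g_2,h$ belong to fixed smooth families.
\end{enumerate}
If (a) fails, then $g(0)=1$, which gives (b), or $\partial_y^2g(0)=1$ for some coordinate $y$. In the second case, $\partial_y^2g\ge1/2$ on a fixed cube $[-c_1,c_1]^d$. Non-negativity gives $|\partial_yg(0)|\le g(0)/t+Ct$ for $0<t\le1$. So there is $c_2>0$ such that $g(0)\le c_2$ implies $|\partial_yg(0)|\le c_1/8$. If $g(0)>c_2$, then (b) holds. Otherwise $|\partial_yg(x,0)|\le c_1/4$ for $|x|_\infty\le c$, so $\partial_yg(x,\cdot)$ has a unique zero $h(x)$ in $[-c_1/2,c_1/2]$. The implicit function theorem and Taylor's formula at $y=h(x)$ give (c), with $g_1(x)=g(x,h(x))$.

\emph{Improving the exponent.} Fix $\gamma'\in(\up_d,\gamma_*)$ and $\theta\in(0,1/4)$ with $\gamma'+\theta d<\gamma_*$. Let $\gamma>\gamma_*$ and $r=\e^\theta$. Cut the domain into $O(r^{-d})$ pieces, each contained in a cube $x_0+[-cr,cr]^d$. On each piece $f+\e=\lambda(g+\e/\lambda)$. We use there the sum of the cones described below, together with the constants.

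In case (a), the exponent $\gamma$ applies to the family of all $g$, with margin $\e/r^4=\e^{1-4\theta}$. It gives a cone of size $C\e^{-(1-4\theta)\gamma}$. Case (b) is covered by Lemma~\ref{lem:pos}. In case (c), let $C_1$ be a common upper bound for the functions $g_2+1$. Let $\e'$ be a fixed multiple of $\e$, so small that $(1+C_1)\e'\le\e/\lambda$ always holds. Then $g+\e/\lambda$ is the sum of a non-negative constant and
\[
(g_1+\e')+g_2\cdot\big((y-h)^2+\e'\big)+\e'(C_1-g_2).
\]
We treat $g_1$ by the induction hypothesis, the square by Propositions~\ref{prop:rec} and~\ref{prop:pat}, and $g_2$ and $C_1-g_2$ by Lemma~\ref{lem:pos}. This gives a cone of size $C\e^{-\gamma'}$. In all three cases, the error can be made $O(\e^A)$ for any given $A$.

Every smooth non-negative family therefore has the exponent
\[
\max\{\gamma-\theta(4\gamma-d),\ \gamma'+\theta d\}.
\]
Since $4\gamma_*>d$, this is less than $\gamma_*$ when $\gamma$ is close to $\gamma_*$. This is a contradiction.
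\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:up}]
Let $\gamma>\up_d$ and $A>\gamma+1$. By Proposition~\ref{prop:all}, a cone $\cK$ of size $C\e^{-\gamma}$ is within $C\e^A$ of $L_if+\e$, for all $i$ and all $f\in\cF$. Let $V$ be the space of polynomials of degree at most $\e^{-\gamma/d}$ in each variable. Its dimension is $O(\e^{-\gamma})$. The Chebyshev coefficients of a smooth family decay uniformly faster than any power. Hence each $f^{2\e}$ is within $C\e^A$, in $C^2$, of some $Y\in V$, and $\|Y-f\|_{C^2}\le C\e$.

By \eqref{eq:margin}, $L_if^{2\e}=\lambda(L_if+\e)+\tau$, where $\tau=\lambda\e$ does not depend on $f$ and $\lambda\to1$. Thus $\operatorname{dist}(L_iY-\tau,\cK)\le C\e^A$. Apply the second item of Lemma~\ref{lem:yan} to each map $L_i$ on $V$, and join the systems. This gives a model of size $O(\e^{-\gamma})$. For small $\e$ it contains all the functions $Y$ above, because $\tau/(2n)\ge c\e^{1+\gamma}$.
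\end{proof}

We turn to the lower bound. Fix $\psi\in C_c^\infty(-1,1)$ with integral one and with vanishing moments of orders $1,\dots,d-1$. Let $w(t)=e^{-|t|}$. Convolutions act on the variable $t$, and $\|\cdot\|$ denotes $L^2$ norms. Define
\[
Vu=\psi*Ru,\qquad Eu=|Ru-Vu|+w*\big(|Ru-Vu|+|\partial_t^dVu|\big),\qquad Z_\delta u=Su\cdot\mathbf 1_{\{|Vu|\le\delta Su\}}.
\]

\begin{lemma}\label{lem:por}
There is $C_1$, depending only on $d$ and $\psi$, such that $\|Eu\|\le C_1\|u\|$ and, for $0<\delta\le1/2$,
\[
|\psi*Z_\delta u|\le C_1\delta^{1/d}Su+C_1\delta^{-1}Eu.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:por}]
The Fourier transform of $Ru(\xi,\cdot)$ at frequency $\lambda$ is $\widehat u(-\lambda\xi,\lambda)$. A change of variables gives
\[
\iint|\lambda|^j\,|\widehat u(-\lambda\xi,\lambda)|^2\,d\xi\,d\lambda\le C\|u\|^2.
\]
Moreover,
\begin{equation}\label{eq:mult}
|1-\widehat\psi(\lambda)|+|\lambda^d\widehat\psi(\lambda)|\le C\min(1,|\lambda|^d)\le C|\lambda|^{j/2}.
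\end{equation}
The bound on $Eu$ follows from Plancherel's theorem.

Now fix $(\xi,t)$, and let $S$ and $E$ be the values of $Su$ and $Eu$ there. On $I=[t-1,t+1]$ we have $Su\le eS$. This proves the second bound if $E\ge\delta S$.

Suppose $E<\delta S$, and let $P$ be the Taylor polynomial of $Vu(\xi,\cdot)$ at $t$, of degree $d-1$. The integral form of the remainder gives $|Vu-P|\le eE$ on $I$. With Fubini's theorem it also gives $w*|Vu-P|\le w*|\partial_t^dVu|$ at $t$. Hence $S\le(w*|P|)(t)+E$. By equivalence of norms on polynomials, $S\le C\max_I|P|$.

On the subset of $I$ where $Z_\delta u\ne0$, we therefore have $|P|\le2e\delta S\le C\delta\max_I|P|$. The Remez inequality states that $\max_I|P|\le(4|I|/|U|)^d\sup_U|P|$ for measurable $U\subseteq I$ and $\deg P\le d$. So this subset has measure at most $C\delta^{1/d}$. Since $Z_\delta u\le eS$ on it, the bound follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:radon}]
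Choose $\delta_0\le1/2$ with $2C_1\delta_0^{1/d}\le1/8$. Put $C_0=4+2e^2\|\psi'\|_\infty$ and $\delta_J=\delta_0C_0^{-J}$. We prove by induction on $J$ that there is $A_J$ such that
\begin{equation}\label{eq:ind}
\|Z_{\delta_J}u\|^2\le A_JK^j\|u\|^2
\end{equation}
whenever $K\ge1$ is an integer and $u$ is supported in $Q\times\R$, for a cube $Q$ of side $K^J$. For $J=0$, the Cauchy--Schwarz inequality gives $\|Su\|\le2\|Ru\|\le2\|u\|$.

Let $J\ge1$, $\delta=\delta_J$ and $L'=K^{J-1}$. Constants may now depend on $J$, but not on $K$. Cut $Q$ into $K^j$ cubes of side $L'$, with lower corners $x_i$, and split $u=\sum_iu_i$ accordingly. Put
\[
z_i=Z_{\delta_{J-1}}u_i,\qquad D_i=z_i-\psi*z_i.
\]

\emph{Freezing the slope.} Tile $[0,1]^j$ by cubes $\Xi$ of side $\rho=1/\lceil jL'/\delta\rceil$. For $\xi,\xi'\in\Xi$ and $t\in\R$, put $t_i=t+(\xi-\xi')\cdot x_i$. The values $Su_i(\xi,t)$ and $Vu_i(\xi,t)$ are the integrals of $u_i$ against $w$ and $\psi$, evaluated at $t+\xi\cdot x-y$. Passing from $(\xi,t)$ to $(\xi',t_i)$ changes this argument by at most $\delta$ on the support of $u_i$. So $Su_i$ changes by a factor of at most $2$, and $Vu_i$ changes by at most $e^2\|\psi'\|_\infty\delta\,Su_i(\xi,t)$. By the choice of $C_0$,
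\begin{equation}\label{eq:freeze}
|Vu_i(\xi,t)|\le2\delta\,Su_i(\xi,t)\quad\Longrightarrow\quad z_i(\xi',t_i)\ge\tfrac12Su_i(\xi,t).
\end{equation}

\emph{A pointwise bound.} Suppose that $|Vu|\le\delta Su$ at $(\xi,t)$. Since $Ru_i\ge0$, we have $|Vu_i|\le Vu_i+2Eu_i$. Hence, at this point,
\[
\sum_i|Vu_i|\le\delta Su+2\sum_iEu_i.
\]
The indices that fail the hypothesis of \eqref{eq:freeze} thus contribute at most $\frac12Su+\delta^{-1}\sum_iEu_i$ to $Su=\sum_iSu_i$. It follows that
\[
\sum_iz_i(\xi',t_i)\ge\tfrac14Su(\xi,t)-C\sum_iEu_i(\xi,t).
\]
On the other hand, Lemma~\ref{lem:por} and the choice of $\delta_0$ give
\[
\sum_i|\psi*z_i|(\xi',t_i)\le\tfrac18Su(\xi,t)+C\sum_iEu_i(\xi',t_i).
\]
Subtracting, we obtain
\begin{equation}\label{eq:point}
Z_\delta u(\xi,t)\le8\Big|\sum_iD_i(\xi',t_i)\Big|+C\sum_i\big(Eu_i(\xi,t)+Eu_i(\xi',t_i)\big).
\end{equation}
This also holds where $|Vu|>\delta Su$, since the left side is then zero.

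\emph{Orthogonality.} The Fourier transform in $t$ of $\sum_iD_i(\xi',t_i)$ is
\[
(1-\widehat\psi(\lambda))\sum_i\widehat{z_i}(\xi',\lambda)\,e^{\mathrm i\lambda(\xi-\xi')\cdot x_i}.
\]
The differences of the $x_i$ lie in $L'\Z^j$. As functions of $\xi$, the exponentials are therefore orthogonal on every cube of side $2\pi/(|\lambda|L')$. We can cover $\Xi$ by such cubes, with total volume at most
\[
\big(\rho+2\pi/(|\lambda|L')\big)^j\le C\rho^j(1+|\lambda|^{-j}).
\]
By \eqref{eq:mult}, the product $(1+|\lambda|^{-j})|1-\widehat\psi(\lambda)|^2$ is bounded. Hence
\[
\int_\Xi\int_\R\Big|\sum_iD_i(\xi',t_i)\Big|^2dt\,d\xi\le C\rho^j\sum_i\int_\R z_i(\xi',t)^2\,dt.
\]
Square \eqref{eq:point}, integrate over $(\xi,t)\in\Xi\times\R$, average over $\xi'\in\Xi$, and sum over the cubes $\Xi$. With the Cauchy--Schwarz inequality for the error terms, we get
\[
\|Z_\delta u\|^2\le C\sum_i\|z_i\|^2+CK^j\sum_i\|Eu_i\|^2\le C(A_{J-1}+1)K^j\|u\|^2.
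\]
This proves \eqref{eq:ind}.

Finally, take $J\ge j/(2\eta)$ and $K=\lceil L^{1/J}\rceil$. We have $Su\le Z_{\delta_J}u+\delta_J^{-1}(Ru+Eu)$ pointwise. The proposition follows from \eqref{eq:ind} and Lemma~\ref{lem:por}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:low}]
Fix $\eta>0$ and a constant $\e_0\le1/12$, to be chosen small. Let $L=\sqrt{\e_0/(2\e)}$, and dilate $x$, $y$ and $t$ by $L$. We obtain non-negative functions $u_r$ on $X=[0,L]^d$ and $v_r$ on $\Theta_L=[0,1]^j\times[-(d+1)L,(d+1)L]$ such that
\[
\Big|\sum_{r=1}^Bu_r(x,y)\,v_r(\xi,t)-\ell^2\Big|\le\e_0,\qquad\ell=y-\xi\cdot x-t.
\]
The factor $2$ in the definition of $L$ leaves room to sample on fine grids, so we may take $u_r$ and $v_r$ to be step functions. For each $(x,y,\xi)$, the integral of the sum over $\{t;|\ell|\le1\}$ is at least $2/3-2\e_0\ge1/2$.

We next truncate the terms. Normalize $\max u_r=1$, so that $v_r\le CL^2$. Set $u_r$ to zero where it is below $c/(BL^2)$, which lowers the sum by at most $1/8$. Split what remains of $u_r$ along the $O(\log(2BL))$ levels $2^{-i-1}<u_r\le2^{-i}$. In the term of level $i$, set $v_r$ to zero where it exceeds $2^{i+2}$. This last operation changes nothing where $|\ell|\le1$, because $u_rv_r\le2$ there.

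After relabelling, we have $B'\le CB\log(2BL)$ pairs such that
\[
u_rv_r\le4,\qquad\sum_ru_rv_r\le\ell^2+\e_0,\qquad\sum_r\langle Su_r,v_r\rangle=\int_{X\times\Theta_L}e^{-|\ell|}\sum_ru_rv_r\ge\frac{L^d}{4e}.
\]
The second inequality, used where $\ell=0$, gives $\sum_r\langle Ru_r,v_r\rangle\le2(d+1)\e_0L^d$. If $\e_0$ is small enough in terms of $\eta$ and $d$, Proposition~\ref{prop:radon} now yields
\[
L^d\le CL^\eta\sum_r\|u_r\|\,\|v_r\|.
\]
We bound the last sum in two ways. The volume of $X\times\Theta_L$ is $O(L^{d+1})$, so each term is $O(L^{(d+1)/2})$. This gives $B'\ge cL^{(d-1)/2-\eta}$. Also,
\[
\sum_r\|u_r\|^2\|v_r\|^2\le4\int_{X\times\Theta_L}(\ell^2+\e_0)\le CL^{d+3}.
\]
The Cauchy--Schwarz inequality then gives $B'\ge cL^{d-3-2\eta}$. Since $L\asymp\e^{-1/2}$ and $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:low}]
Write the coordinates as $x_1,\dots,x_d$, and let $\ell$ be as in \eqref{eq:ell}. If $\nu=0$, put $P=c\ell^2$. Otherwise put
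\[
P=c\Big(P_0+C\sum_{i\ge2}x_i^\nu\Big),
\]
where $P_0$ is obtained by integrating $\ell^2$ from $0$ in $x_1$, $\nu$ times. Choose $C$ large and then $c$ small, independently of $\ell$. Then Condition~\ref{c:rich} applies to $P$, and $L_1(a+P)=c\ell^2$.

A model of size $B$ and accuracy $\e$ in $C^\nu$ therefore contains a function $Y$ with $\|L_1Y-c\lambda_\e\ell^2\|_\infty\le C\e$. By Lemma~\ref{lem:yan}, the functions $L_1Y$ lie in a cone of size $B+1$. This cone is within $C\e/\lambda_\e=\e^{1-o(1)}$ of every $\ell^2$, and Proposition~\ref{prop:low} applies.

For the bound on $B_0$, let $\ell$ depend only on $x'=(x_2,\dots,x_d)$. Replace $L_1Y$ by
\[
Y(1,x')-Y(0,x')\quad(\nu=1),\qquad\qquad4\big(Y(0,x')-2Y(\tfrac12,x')+Y(1,x')\big)\quad(\nu=2).
\]
These expressions are non-negative on $\cC$, are bounded by $16\|Y\|_\infty$, and equal $c\ell^2$ for $Y=P$. The same argument then applies in dimension $d-1$.
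\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:psd}]
Let $d=n-1$. For the lower bound, associate with a matrix $W$ the function $(z,1)^\top W(z,1)$ on $[0,1]^d$. Each $\ell^2$ from \eqref{eq:ell} is a bounded multiple of such a function with $W\in\mathcal D_n$. Apply Lemma~\ref{lem:yan} and Proposition~\ref{prop:low}.

For the upper bound, let $\gamma>\gamma_d^\circ$. A symmetric matrix is positive semidefinite if and only if its quadratic form is non-negative on the $n$ facets $\{z\in[-1,1]^n;z_i=1\}$. Identify a facet with $[-1,1]^d$. There, the form of $W\in\mathcal D_n$ is a convex combination of squares $\ell^2$, where $\ell$ is affine with a unit coefficient vector.

If $|\ell(0)|\ge2d|\nabla\ell|_\infty$, then Lemma~\ref{lem:pos} applies to $\ell^2/\ell(0)^2$. Otherwise, after a permutation of coordinates, $\ell=\lambda(y-h(x))$, where $|\lambda|\le1$ and $h$ is affine with bounded coefficients. By Propositions~\ref{prop:rec} and~\ref{prop:pat}, these forms therefore have exponent $\gamma$ on each facet.

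The matrix $W'=(W+2\e I)/(1+2n\e)$ has trace one and is within $C\e$ of $W$. It satisfies
\[
(1+2n\e)\,z^\top W'z=(z^\top Wz+\e)+2\e(|z|^2-1)+\e.
\]
Add $|z|^2-1$, which is non-negative on the facets, to the generators. Then apply the second item of Lemma~\ref{lem:yan} on each facet, with $\tau=\e/(1+2n\e)$, to the symmetric matrices of trace one. The resulting system has $O(\e^{-\gamma})$ inequalities, and for small $\e$ it is feasible for every $W'$.
\end{proof}

\end{document}
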